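# EXACT TRANSPORT DOES NOT REMOVE THE TWO-THIRDS EXPONENT: WORST-CASE LOWER BOUNDS FOR REFERENCE-CENTERED DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covering bounds for transformers combine $J$ transport-weighted stage budgets into $K=(\sum_j w_j^{2/3})^{3/2}$. Recent work attributes their vacuity to stagewise transport and proposes composed Jacobians instead. We show how far that replacement can go. We construct reference-centered classes of causal RMSNorm/SwiGLU decoders in which all sublayer and composed Jacobians have max-row norm arbitrarily close to one, throughout the class and on the whole data support. For equal budgets, any $\varepsilon>0$, depth $O(J)$ and context length $T=J^{C_\varepsilon}$, they shatter $N\ge J$ sequences with margin of order $\min\{1,J^{-\varepsilon}K/\sqrt N\}$. Hence the exponent $2/3$ cannot be raised in a bound that depends on exact transport and only polylogarithmically on size. For contexts exponential in $J$, the entropy bound is attained at a constant scale up to an absolute factor. The references have polynomial width, but their weight norms are unrestricted. For the max-plus computations underlying the construction we also prove a converse: for large $T$ with $\log_2T\ge(\log_2J)^2$ and at most $T$ examples, their worst-case entropy coefficient is of order $J^{3-\Theta(1/\log\log T)}\log T$.

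## 1 INTRODUCTION

One aggregation rule recurs across norm-based generalization theory. Layer complexities are raised to the power $2/3$ and summed in spectrally normalized margin bounds (Bartlett et al., 2017) and in Jacobian-based bounds (Wei & Ma, 2020). The same rule gives the depth factor $L^{3/2}$ in transformer bounds with little or no dependence on context length (Edelman et al., 2022; Trauger & Tewari, 2024). Anonymous (2026), which we call the source paper, proves such a bound for neighborhoods of a pre-normalized decoder. It estimates a gap of 37–54 orders of magnitude between products of sublayer Jacobian norms and composed Jacobian norms, and recommends direction-aware transport. It gives no entropy lower bound.

We grant that proposal complete success and ask: *if transport were known exactly, how much of the certificate could still be removed?* The obvious candidate is the exponent $2/3$. It comes from adding rounding errors by the triangle inequality. If those errors cancelled like independent noise, the plain sum $\sum_jw_j$ would replace $K$, saving up to $\sqrt J$. We show that attention can prevent this cancellation, even when the product of all sublayer norms is essentially one.

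The paper has three parts:

1. In Section 2, we state the certificate obtained from exact composed transport. This routine variant of the source argument is the benchmark.
2. In Section 3, we nearly attain the benchmark, using long contexts and unrestricted reference weights. Nested codes give max-plus programs of large capacity, and almost nonexpansive decoders can execute every such program.
3. In Section 4, we show that the remaining loss is unavoidable for max-plus programs, and determine its exponent up to constants when the context is at least quasipolynomial in $J$.

### 1.1 Related literature

The lower bounds of Bartlett et al. (2017) and Golowich et al. (2018) show that products of layer norms are necessary. They do not address aggregation at fixed transport. Yang et al. (2026) obtain transformer lower bounds in terms of parameter count, and Sonoda et al. (2025) show that a layerwise covering bound for abstract Lipschitz maps is attained up to polynomial factors. Sakai & Imaizumi (2026) improve the depth exponent under Schatten constraints, with polynomial dependence on width. Mustafa et al. (2021) give covering upper bounds for structured maximization. We know of no published lower bound establishing the exponent $2/3$ for decoders at fixed stagewise transport.

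Our code is an iterated construction in the tradition of Elias (1954) and Forney (1966), decoded on a trellis as in Wolf (1978). Andoni et al. (2010) use related recursive substitutions for edit distance. The converse draws on Austin's (2018, 2020) principle that small total correlation yields a short mixture of concentrated measures. Its choice of scale is an entropy decrement in the spirit of Tao (2016); Cohen et al. (2025) use multiscale redundancy to limit the rate of tree codes. Iterating a constant saving to improve an exponent is familiar from metric type (Bourgain et al., 1986).

### 1.2 Notation

Vectors are rows. We write $\|h\|_\circ=\|h\|_2/\sqrt d$, $\|H\|_{\infty,2}=\max_t\|H_t\|_2$, and $\|W\|_{2,1}$ for the sum of Euclidean column norms. All derivatives with respect to streams are measured in the norm induced by $\|\cdot\|_{\infty,2}$. The empirical maximum-norm covering number is $\mathcal N_\infty(\epsilon)$. The letters $c,C$ denote positive absolute constants.

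For weights with decreasing rearrangement $w_{(1)}\ge\dots\ge w_{(J)}$, put
$$K(w)=\Big(\sum_jw_j^{2/3}\Big)^{3/2},\qquad K_*(w)=\max_i i^{3/2}w_{(i)}.$$
Summing $w_{(i)}\le K_*i^{-3/2}$, or its $2/3$ power, gives $\|w\|_1\le3K_*$ and $K\le(1+\log J)^{3/2}K_*$. For equal weights, $K_*=K$.

## 2 REFERENCE-CENTERED CLASSES AND AN EXACT-TRANSPORT BOUND

### 2.1 Decoder and neighborhood

We use the source architecture. A decoder with $L$ blocks embeds $T$ tokens from a vocabulary of size $V$ and applies $2L$ sublayers
$$\Phi_s(H)=H+F_s(\mathcal N(H)),\qquad \mathcal N(h)=\frac h{\sqrt{\|h\|_\circ^2+\nu}},\qquad\nu>0 .$$
The branches alternate between causal softmax attention and SwiGLU maps $[\operatorname{swish}(ZA_g)\odot ZA_u]W_d$. There are no biases, and the head dimensions sum to $d$. Our examples use one key/value group per head and identity rotary maps.

The logits $\mathcal N(H_t^{2L})W_{\rm out}$ pass through $\psi(z)=c_{\log}\tanh(z/c_{\log})$. The loss $g_\theta(X,Y)$ is the cross-entropy of the targets $Y$, averaged over positions. Let $k_*$ be the largest of $V$ and all widths.

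Choose $J$ branch matrices, listed in evaluation order, and freeze everything else. The reference-centered class is
$$\Theta=\{(W_1,\dots,W_J):\|W_j-W_j^0\|_{2,1}\le R_j\text{ for all }j\}.$$
This is the source class with frozen embedding and readout, and with its other constraints inactive. Fix a set $\mathcal X$ of labeled sequences containing the data support. All suprema below range over $\Theta\times\mathcal X$.

### 2.2 Exact transport and loss entropy

Let $b_j$ be the supremum of the input row norms of $W_j$. Let $\Gamma_j$ be the supremum of the norm of the derivative of the loss with respect to the output of $W_j$. The *composed weight* is
$$w_j^{\rm comp}=\Gamma_jb_jR_j .$$
Let $\bar L_s=\sup\|\mathrm d\Phi_s\|$, and let $\bar L_{\rm out}$ be the corresponding supremum for the map from the final stream to the loss. If $W_j$ is the down-projection of sublayer $s(j)$, its *stagewise weight* is
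$$w_j^{\rm stage}=\bar L_{\rm out}\Big(\prod_{s>s(j)}\bar L_s\Big)b_jR_j .$$
The chain rule gives $w_j^{\rm comp}\le w_j^{\rm stage}$. The source weights are larger still, since they replace each factor by an ambient bound. We prove the upper bound for composed weights and the lower bound for stagewise weights.

We use Lemma D.2 of the source paper. For $n$ inputs of Euclidean norm at most $b$, any nonempty set of matrices with $k$ columns and $\|W\|_{2,1}\le R$ has a cover by its own members, with maximum Euclidean output error $\epsilon$ and log-cardinality at most
$$256(Rb/\epsilon)^2[\log(2k)+\log(2n+1)].\tag{1}$$

**Proposition 2.1** (Exact-transport certificate). *For any $N$ sequences in $\mathcal X$, with $\mathcal L=\log(2k_*)+\log(2NT+1)$, the loss class satisfies*
$$\log\mathcal N_\infty(\epsilon)\le256\,K(w^{\rm comp})^2\mathcal L/\epsilon^2.\tag{2}$$

*Proof.* Write $w=w^{\rm comp}$ and fix stages of zero weight at their reference values. Choose centers in evaluation order. The centers $\widehat W_{<j}$ determine the inputs of stage $j$. Cover that stage by (1) at accuracy $\epsilon_j$, where $\Gamma_j\epsilon_j=\epsilon(w_j/K(w))^{2/3}$.

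The segment from $(\widehat W_{<j},W_j,W_{>j})$ to $(\widehat W_{\le j},W_{>j})$ lies in $\Theta$, so each loss changes along it by at most $\Gamma_j\epsilon_j$. These errors sum to $\epsilon$, and the log-cardinalities sum to at most the right side of (2). □

**Definition 2.2** (Neutral transport). A class is *$\eta$-neutral* if $\prod_s\max\{1,\bar L_s\}\le1+\eta$ and, throughout $\Theta\times\mathcal X$, every hidden row has RMS radius at least one and every composition of consecutive sublayers has Jacobian norm at least $(1+\eta)^{-1}$.

Such a class has no small radii and no exploding products. Its alignment defect, the ratio of the stagewise product to the composed norm, is at most $(1+\eta)^2$.

## 3 LOWER BOUNDS: NESTED CODES, NEUTRAL DECODERS, AND SHATTERING

### 3.1 Max-plus programs

A *program* has $T$ ordered real registers $\xi_t$, initially zero. In each round, all registers simultaneously perform one of
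$$\xi_t\leftarrow\xi_t,\qquad \xi_t\leftarrow\xi_{\pi(t)},\qquad \xi_t\leftarrow\max\{\xi_t,\xi_{\pi(t)}\},$$
where the operation and the partner $\pi(t)<t$ are prescribed for that round.

There are $J$ *reward rounds*. At the end of the $j$th, each register adds either zero or $a_j(\lambda)$, for a prescribed label $\lambda$ in a finite alphabet $\mathcal A$. Parameters $a_j\in\mathbb R^{\mathcal A}$ are *admissible* if $\|a_j\|_2\le w_j$. Programs in a *family* share their parameters, number of rounds and reward times.

**Lemma 3.1** (Shattering by programs). *Let $w_1,\dots,w_J>0$, and let $p,r,T,N$ be positive integers with*
$$T\ge4^{\,p+rJ^{1/r}},\qquad N\ge pJ.\tag{3}$$
*Put $\Delta=32^{-r}K_*(w)\sqrt{p/(2N)}$. There are a number $\zeta_0$ and a family of $N$ programs, with at most $4pJ$ rounds and $|\mathcal A|\le NT$, with the following property. For each $y\in\{0,1\}^N$, some admissible parameter makes the last $\lceil T/2\rceil$ registers of program $i$ end*

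- *equal to $\zeta_0+\Delta/2$ if $y_i=1$;*
- *at most $\zeta_0-\Delta/2$ if $y_i=0$.*

*All other registers end at zero.*

**Theorem 3.2** (Neutral realization). *Fix $\nu,c_{\log},\eta>0$, $\delta\in(0,1)$, $\zeta_0\in\mathbb R$, and a family of $N$ programs with $L$ rounds and positive budgets $w_j$. There are a set $\mathcal X$ of $N$ labeled sequences and an $\eta$-neutral class with $L$ blocks, in which $J$ down-projections vary, such that*
$$w_j^{\rm stage}\le(1+\eta)w_j,\qquad V=NT,\qquad k_*\le|\mathcal A|+CNT(L/\delta)^2.$$
*For every admissible $a$, some member of the class has the following uncapped logits. At position $t$ of sequence $i$, the target logit is within $\delta\|w\|_1$ of $\xi_t-\zeta_0$, where $\xi$ is the output of program $i$. All other logits are zero.*

Proofs are in Appendices A and B.

Ordinary copying does not prove Theorem 3.2. If a row imports one coordinate while its residual connection preserves another, the Jacobian already has norm at least $\sqrt2$. We therefore use every head to cancel the residual connection. The computation is carried by the small attention mass that the heads place on other rows.

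### 3.2 The lower bound

A class *shatters $\mathcal X$ with margin $\gamma$* if, for some level $g_0$, every sign vector $\sigma$ admits a $\theta$ with $\sigma_i(g_\theta(X_i,Y_i)-g_0)\ge\gamma$ for all $i$. Its empirical Rademacher complexity $\widehat{\mathfrak R}_N$ is then at least $\gamma$, and $\mathcal N_\infty(\epsilon)\ge2^N$ for $\epsilon<\gamma$.

**Theorem 3.3** (Capacity under neutral transport). *Fix $\nu,\eta>0$, $c_{\log}\ge1$ and $w_1,\dots,w_J>0$, and assume (3). Put*
$$\gamma=\frac1{12}\min\Big\{1,\;32^{-r}K_*(w)\sqrt{p/N}\Big\}.$$
*There are a set $\mathcal X$ of $N$ labeled sequences of length $T$ and a reference-centered class, with at most $4pJ$ blocks and $k_*\le(NT)^C$, such that:*

1. *the class is $\eta$-neutral and $w_j^{\rm stage}\le(1+\eta)w_j$ for every $j$;*
2. *it shatters $\mathcal X$ with margin $\gamma$;*
3. *under the uniform distribution on $\mathcal X$, every nonempty sample of size at most $N/2$ admits a member whose population loss exceeds its empirical loss by at least $\gamma$.*

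*Proof.* Scale $w$ down if necessary so that $32^{-r}K_*(w)\sqrt{p/N}\le1$. Then $8\gamma\le\Delta\le1$. Apply Theorem 3.2 to the programs of Lemma 3.1, with $\delta=\Delta/(48\|w\|_1)$. We have $\delta<1$ because $K_*\le\sqrt J\|w\|_1$. Also $1/\delta\le144\cdot32^r\sqrt{2N}$ and $32^r\le T^{5/2}$. This gives the size bound and claim 1.

A target logit $\zeta$ incurs loss
$$\ell(\zeta)=\log(V-1+e^{\psi(\zeta)})-\psi(\zeta).$$
This function is decreasing and 1-Lipschitz. Since $V\ge16$, on $[-\frac12,\frac12]$ it satisfies
$$-\ell'\ge\frac{15}{15+\sqrt e}\operatorname{sech}^2\tfrac12\ge\frac23.$$

First suppose the logits equal $\xi_t-\zeta_0$ exactly. Let $g_0$ be the sequence loss when the last $\lceil T/2\rceil$ registers equal $\zeta_0$ and the others vanish. Sequences with $y_i=1$ have a common loss at most $g_0-\Delta/6$. The others have loss at least $g_0+\Delta/6$. Realization changes each loss by at most $\Delta/48$, which proves claim 2.

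For claim 3, set $y_i=1$ exactly on the sampled sequences. At least half of $\mathcal X$ is unsampled, so the gap is at least $\Delta/6-2\Delta/48\ge\gamma$. □

**Corollary 3.4** (Limits of the exact-transport certificate). *Fix $\nu>0$, $c_{\log}\ge1$ and $0<\eta\le1$. The following hold for $\eta$-neutral classes.*

*(a) Let $0<\varepsilon<1$, $N\ge J\ge2$ and $T\ge J^{C_\varepsilon}$. For equal weights, Theorem 3.3 gives at most $4J$ blocks and margin at least $\frac1{384}\min\{1,J^{-\varepsilon}K(w)/\sqrt N\}$.*

*(b) For every $q>2/3$ there is $\beta>0$ such that no constant $A$ makes*
$$\widehat{\mathfrak R}_N\le A\,\|w^{\rm stage}\|_q\;T^\beta\log^A(NTLk_*)/\sqrt N$$
*valid for all such classes.*

*(c) If $\log_2T\ge4rJ^{1/r}$, some class with $J$ varying matrices and at most $J\log_2T$ blocks satisfies, on some sample and at $\epsilon=32^{-r}/24$,*
$$\log\mathcal N_\infty(\epsilon)\ge c\,1024^{-r}K(w^{\rm stage})^2\mathcal L/\epsilon^2>0.$$

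*Proof.* For (a), take $p=1$ and $r=\lceil\varepsilon\log_2J/5\rceil$. Then $32^r\le32J^\varepsilon$ and $J^{1/r}\le2^{5/\varepsilon}$, so (3) requires only polynomial $T$.

For (b), use (a) with $w_j=1/J$, $N=J$, $T=\lceil J^{C_\varepsilon}\rceil$ and $3\varepsilon=3/2-1/q$. Put $\beta=\varepsilon/C_\varepsilon$. The left side is at least $cJ^{-\varepsilon}$, whereas the right side is at most $J^{-2\varepsilon+o(1)}$.

For (c), take $p=\lfloor\frac14\log_2T\rfloor$, $w_j=1/J$ and $N=pJ\le T$. Then $\gamma=2\epsilon$, so the entropy is at least $pJ\log2$. Finally, $K(w^{\rm stage})^2\le4J$ and $\mathcal L\le Cp$. □

With $r=1$, part (c) shows that (2) is sharp up to an absolute constant, including its logarithm. Part (b) shows that a plain-sum bound of that form must pay a power of the context length.

**Remark 3.5** (Scope). The reference weights are finite but extremely large. The theorem constrains bounds based on transport, stage budgets and size. It does not constrain bounds that also charge for weight norms or curvature, and it does not say that the source's ambient constants are attained.

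## 4 THE RESIDUAL LOSS AND CONTEXT LENGTH

The factor $32^{-r}$ pays a constant for each level of the code. We now show that better programs cannot avoid a loss of this type.

Take unit budgets, and view a family of programs as a map from admissible parameters to all final register values. Define
$$\mathcal E(J,T)=\sup\ \epsilon^2\log\mathcal N_\infty(\epsilon),$$
where the supremum is over $\epsilon>0$ and all families of at most $T$ programs with $T$ registers and $J$ reward rounds. Stage-by-stage covering gives $\mathcal E(J,T)\le CJ^3\log T$.

**Theorem 4.1** (Depth–context law for programs). *There is an absolute $T_0$ such that, for $J\ge2$, $T\ge T_0$ and $\log_2T\ge(\log_2J)^2$,*
$$c\,J^{3-C/\log\log T}\log T\;\le\;\mathcal E(J,T)\;\le\;C\,J^{3-c/\log\log T}\log T.$$
*The upper bound does not require the last condition.*

The proof is in Appendix C. It shows that a concatenation of polylogarithmically many windows always saves a factor of two over the triangle inequality. At some intermediate scale the windows are nearly independent, and their fluctuations then concentrate.

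## 5 CONCLUDING REMARKS

Table 1 records what each proposed improvement can achieve.

| Mechanism | Finding | Restriction |
|---|---|---|
| Composed transport | Gives (2), which is sharp up to a constant | Exponential context, one scale, unrestricted weights |
| Better stage aggregation | No exponent above $2/3$ is valid | Polynomial context, unrestricted weights |
| Bounded context | Saves $J^{\Theta(1/\log\log T)}$ in entropy | Max-plus programs, in the range of Theorem 4.1 |

Table 1: Worst-case room left after exact transport.

Direction-aware estimates can still make the weights $w_j$ much smaller on trained models. Improving the exponent that combines them requires further information about the model or its context length. Our results are asymptotic and give no numerical conclusion for existing checkpoints. We have not proved the upper bound of Theorem 4.1 for arbitrary neutral decoders, nor Theorem 3.3 with polynomially bounded weights.

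## APPENDIX OVERVIEW

Appendix A builds the codes and programs, Appendix B builds the decoders, and Appendix C proves the depth–context law.

## A PROOF OF LEMMA 3.1

### A.1 Nested codes

Choose $i_*$ attaining $K_*(w)$. Put $k=\lfloor i_*^{1/r}\rfloor$ and $m=\lceil k/8\rceil$, so that $i_*/2^r\le k^r\le i_*$.

There is a code $E:\{0,1\}^m\to\{0,1\}^k$ of minimum distance at least $k/4$. For $k\le16$, repeat each message bit at least $\lfloor k/m\rfloor$ times. For $k>16$, Hoeffding's inequality bounds the size of a Hamming ball of radius $k/4$ by $2^ke^{-k/8}$. Greedy selection then gives at least $e^{k/8}\ge2^m$ words.

Let $\Sigma=\{0,1\}^p$ and $\mathcal I_\ell=[p]\times[m]^\ell$. For $\iota\in\mathcal I_\ell$ and $b\in\{0,1\}$, define $\mathcal C_{\iota,b}\subseteq\Sigma^{k^\ell}$ recursively. At level zero, $\mathcal C_{\iota,b}=\{\sigma\in\Sigma:\sigma_\iota=b\}$. At higher levels,
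$$\mathcal C_{(\iota,\alpha),b}=\bigcup_{\mu\in\{0,1\}^m:\ \mu_\alpha=b}\mathcal C_{\iota,E(\mu)_1}\times\dots\times\mathcal C_{\iota,E(\mu)_k}.$$
Three properties follow by induction on $\ell$.

**Separation.** The Hamming distance between $\mathcal C_{\iota,0}$ and $\mathcal C_{\iota,1}$ is at least $(k/4)^\ell$. Their words come from different messages $\mu$, so at least $k/4$ pairs of blocks lie in opposite sets of the previous level.

**Consistency.** For every $y\in\{0,1\}^{\mathcal I_\ell}$, the set $\bigcap_\iota\mathcal C_{\iota,y_\iota}$ is nonempty. For $\iota\in\mathcal I_{\ell-1}$, put $\mu^\iota=(y_{(\iota,\alpha)})_\alpha$. Then choose block $s$ from $\bigcap_\iota\mathcal C_{\iota,E(\mu^\iota)_s}$.

**Small trellis.** The set $\mathcal C_{\iota,b}$ consists of the vertex-label sequences of paths through a graph with $k^\ell$ layers, each of size $2^{p-1+(m-1)\ell}$. For a product, join the last layer of each graph completely to the first layer of the next. For the union, place the $2^{m-1}$ graphs side by side.

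### A.2 Rewards

Let $M=\lceil N/(pm^r)\rceil$. Since $pm^r\le pJ\le N$, we have $M\le2N/(pm^r)$. Index the programs by $N$ distinct pairs $(\beta,\iota)\in[M]\times\mathcal I_r$, and put $\mathcal A=[M]\times\Sigma$. Program $(\beta,\iota)$ uses the graph of $\mathcal C_{\iota,1}$, with each label $\sigma$ replaced by $(\beta,\sigma)$.

Assign the layers, in order, to $k^r$ reward rounds whose budgets are at least $w_{(i_*)}$. The other reward rounds are idle.

Extend $y$ arbitrarily to $[M]\times\mathcal I_r$, and choose $u^\beta\in\bigcap_\iota\mathcal C_{\iota,y_{\beta,\iota}}$. In layer $s$, give reward $A=\Delta(4/k)^r$ to the $M$ labels $(\beta,u_s^\beta)$ and zero to all others. This is admissible, because
$$\frac{w_{(i_*)}}{\sqrt M}\Big(\frac k4\Big)^r\ge w_{(i_*)}\sqrt{\frac p{2N}}\Big(\frac{k^3}{128}\Big)^{r/2}\ge\Delta .$$
The best path has total reward $A\,[k^r-\operatorname{dist}(u^\beta,\mathcal C_{\iota,1})]$. This equals $Ak^r$ if $y_{\beta,\iota}=1$, and is at most $Ak^r-\Delta$ otherwise. Put $\zeta_0=Ak^r-\Delta/2$.

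### A.3 Computing the best path

Add a terminal vertex joined to the last layer. Reserve register 1 for zero. Then allocate a register to each first-layer vertex and to each edge, in layer order.

To advance one layer, every edge register copies the register of its tail. A binary tournament among edges with the same head leaves their maximum in the last of their registers. That register now represents the head and receives its reward. In a final round, the last $\lceil T/2\rceil$ registers copy the terminal value, and the remaining registers after the first copy register 1.

Let $Q=2^{p-1+(m-1)r}$. Using $J\le2^{rJ^{1/r}}$ and (3), the number of working registers is at most
$$1+Q+k^rQ^2\le\tfrac34J\,4^p\,2^{rk/4}\le T/2 .$$

Let $\ell(s)$ be the largest $\ell\le r$ with $k^\ell\mid s$. Vertices following layer $s$ have in-degree $2^{p-1+(m-1)\ell(s)}$, so that step takes $p+(m-1)\ell(s)$ rounds in every program. Moreover,
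$$(m-1)\sum_{s\le k^r}\ell(s)\le\frac{k-1}8\sum_{\ell=1}^rk^{r-\ell}\le\frac J8 .$$
Including the first, final and idle rounds, the total is at most $2+pJ+J/8\le4pJ$. □

## B PROOF OF THEOREM 3.2

Put $S=\|w\|_1$, and divide registers and rewards by $S$. Exact register values then lie in $[-1,1]$. We first smooth the operations, then build an unnormalized decoder, and finally restore normalization.

### B.1 Smoothing the operations

Each operation is $\xi_t\leftarrow\xi_t+f^0(\xi_{\pi(t)}-\xi_t)$, where $f^0(y)$ is $0$, $y$ or $\max\{y,0\}$. We claim there is $f(y)=\sum_{m=0}^{m_0}\alpha_me^{my}$, with $m_0\le C(L/\delta)^2$, such that
$$0\le f'\le1,\qquad |f-f^0|\le\delta/(2L)\qquad\text{on }[-4,4].\tag{4}$$

For $f^0=0$ take $f=0$. Otherwise put $\epsilon=\delta/(26L)$, and choose a $1/\epsilon$-Lipschitz function $g:[-4,4]\to[\epsilon,1-\epsilon]$ with $\int|g-(f^0)'|\le9\epsilon$. Jackson's theorem approximates a $\Lambda$-Lipschitz function on a fixed interval within $C\Lambda/n$ by a polynomial of degree $n$. Hence some polynomial $P$ of degree $O(\epsilon^{-2})$ is within $e^{-4}\epsilon$ of $g(\log x)/x$ on $[e^{-4},e^4]$. The function $f(y)=\int_0^ye^sP(e^s)\,ds$ has $|f'-g|\le\epsilon$ and satisfies (4).

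Exact rounds are nonexpansive in the maximum norm. By induction, the smoothed program stays within $\delta/2$ of the exact one, and all arguments of $f$ lie in $[-3,3]$.

### B.2 An unnormalized decoder

Use tokens $(i,t)\in[N]\times[T]$. Sequence $i$ is $((i,1),\dots,(i,T))$, and one fixed token is the target everywhere. Index the heads by $h=(m_h,s_h)\in\{0,\dots,m_0\}\times\{\pm1\}$. There are $n=2(m_0+1)$ heads, each of dimension $V+1$, so $d=n(V+1)$.

Fix $\chi\in(0,1)$ and let $\tau\downarrow0$. In this subsection, implied constants may depend on everything except $\tau$, and are uniform over the class and the sequences. Write a row as
$$x=(x_0,\ c,\ \tau\xi,\ \text{padding})\in\mathbb R\times\mathbb R^V\times\mathbb R\times\mathbb R^{d-V-2}.$$
Let $\mathbf e_0$, $\mathbf e_v$ and $\mathbf e$ be the unit vectors of $x_0$, $c_v$ and the signal coordinate $\tau\xi$. Token $v$ is embedded as $\mathbf e_v$. We maintain the invariant that, on entering block $l$,
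$$x_t=\chi^{l-1}\mathbf e_{X_t}+O(\tau),\tag{5}$$
and $\xi_t$ is within $o(1)$ of the smoothed register value.

**Values.** Let $\Pi_c$ be the projection onto the $c$ coordinates, and put $A=I-\chi\Pi_c-\mathbf e^\top\mathbf e$. Let $\mathbf u$ be the unit vector in the $c$ block whose entry at $(i,t)$ is proportional to $t$.

Since $\sum_hs_h=0$ and $\mathbf e\perp\mathbf u$, there is an orthonormal basis $(\mathbf b_{h,a})$, with $a\in[V+1]$, such that
$$\mathbf e=n^{-1/2}\sum_h\mathbf b_{h,1},\qquad \mathbf u=n^{-1/2}\sum_hs_h\mathbf b_{h,1}.$$
Let $\Pi_h$ project onto the span of $(\mathbf b_{h,a})_a$, so that $\mathbf e\Pi_h\mathbf u^\top=s_h/n$. Define
$$O_h=-A\,(I-\tau^{-1}\mathbf u^\top\mathbf e)\,\Pi_h\,(I+\tau^{-1}\mathbf u^\top\mathbf e).$$
This matrix has rank at most $V+1$, so it factors into the value and output matrices of head $h$. The two parenthesized factors are mutually inverse. Therefore
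$$\sum_hO_h=-A,\qquad O_h=\tau^{-2}\frac{(1-\chi)s_h}{n}\mathbf u^\top\mathbf e+O(\tau^{-1}).\tag{6}$$
For attention probabilities $P^h$, the sublayer is exactly
$$x_t'=x_t(\chi\Pi_c+\mathbf e^\top\mathbf e)+\sum_h\sum_{t'<t}P^h_{tt'}(x_{t'}-x_t)O_h.\tag{7}$$
By (5) and (6), if row $t$ has a partner, then
$$(x_{\pi(t)}-x_t)O_h=\tau^{-2}\big(\mu_ts_h\mathbf e+O(\tau)\big),\tag{8}$$
where $\mu_t=(1-\chi)\chi^{l-1}(\mathbf u_{X_{\pi(t)}}-\mathbf u_{X_t})/n\ne0$.

**Scores.** Let $f$ be the smoothed operation for this token and round. Both signs are available for each exponent, so we can choose $\gamma_{h,t}\ge0$, independent of $\tau$, with
$$\mu_t\sum_hs_h\gamma_{h,t}e^{m_hy}=f(y).$$
Define $B_h\in\mathbb R^{V\times V}$ to be zero on the diagonal. Its entry at $(X_t,X_{\pi(t)})$ is $\log(\tau^3\gamma_{h,t})$ when $\gamma_{h,t}>0$. All other entries are $\log\tau^4$. A register that keeps its value has no partner. Different sequences use disjoint tokens, so these prescriptions do not conflict.

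With $\hat c=\chi^{1-l}c$, use the scores
$$\mathsf S^h_{tt'}=\hat c_tB_h\hat c_{t'}^\top+m_h\langle\hat c_t,\mathbf1\rangle\,\xi_{t'}.$$
They are inner products of linear queries and keys of dimension $V+1$. By (5),
$$\mathsf S^h_{tt'}=B_h(X_t,X_{t'})+m_h\xi_{t'}+O(\tau\log(1/\tau)).$$
Thus $P^h_{tt}=1-O(\tau^3)$. When $\gamma_{h,t}>0$,
$$P^h_{t\pi(t)}=\tau^3\gamma_{h,t}e^{m_hy_t}(1+o(1)),\qquad y_t=\xi_{\pi(t)}-\xi_t .\tag{9}$$
All other off-diagonal probabilities are $O(\tau^4)$. Substituting in (7) gives
$$x_t'=\chi x_t\Pi_c+\tau(\xi_t+f(y_t))\mathbf e+o(\tau),$$
which performs the required operation.

**Jacobian.** Let $\dot x$ be any tangent stream with $\|\dot x\|_{\infty,2}\le1$, and put $\sigma_t=\langle\dot x_t,\mathbf e\rangle$. Differentiating the factors $x_{t'}-x_t$ in (7) contributes $O(\tau^3\tau^{-2})$.

The score derivative is $m_h\sigma_{t'}/\tau+O(\log(1/\tau))$. The softmax derivative is therefore, for $t'<t$,
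$$\dot P^h_{tt'}=P^h_{tt'}\big[m_h(\sigma_{t'}-\sigma_t)/\tau+O(\log(1/\tau))\big].$$
Probabilities of order $\tau^4$ contribute $O(\tau)$ to the derivative of (7). Applying (8) and (9) to the others yields
$$\dot x_t'=\chi\dot x_t\Pi_c+\big[(1-f'(y_t))\sigma_t+f'(y_t)\sigma_{\pi(t)}\big]\mathbf e+o(1),\tag{10}$$
with $f'=0$ for rows without a partner. The bracket is a convex combination by (4), so the Jacobian norm is at most $\sqrt{1+\chi^2}+o(1)$. The tangent stream with every row equal to $\mathbf e$ is fixed up to $o(1)$.

**Rewards.** Every reference down-projection is zero. Suppose block $l$ carries reward round $j$. For each $\lambda\in\mathcal A$, let $v_\lambda$ be $\chi^{-l}$ times the sum of the $c$ coordinates of the tokens that receive label $\lambda$ in this round. Use the hidden unit
$$\operatorname{swish}(v_\lambda)\,v_\lambda/\operatorname{swish}(1).$$
Up to $O(\tau)$, the hidden vector is the indicator of the token's label, or zero if it has none. Hence $b_j\le1+O(\tau)$.

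Let the down-projection range over the whole ball $\|W_j\|_{2,1}\le R_j=\tau w_j/S$. The sublayer moves each row by $O(\tau)$ and has Jacobian $I+O(\tau)$. It adds $a_j(\lambda)/S+O(\tau)$ to $\xi_t$, where $a_j=SW_j\mathbf e^\top/\tau$; an unlabeled row receives $O(\tau)$. Every $W_j$ gives an admissible $a_j$, and every admissible $a_j$ occurs. This completes the induction (5), uniformly over the class.

**Readout.** Let the target logit be $S\xi_t-\zeta_0\chi^{-L}\langle c_t,\mathbf1\rangle$, and let the other logits be zero. Its error is at most $S\delta/2+o(1)$. The loss at a position is 1-Lipschitz in this logit. Hence $\bar L_{\rm out}\le S/\tau+O(1)$, and
$$\bar L_{\rm out}b_jR_j\le w_j(1+o(1)).$$

Choose $\chi$ with $(1+\chi^2)^{L/2}<1+\eta$, and then choose $\tau$ small. The product bound, weight bounds and logit approximation hold with strict slack. So does the lower bound on composed Jacobians, by the tangent fixed in (10).

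### B.3 Restoring normalization

Let $z_1=2+\sqrt\nu$ and $z_{l+1}=-z_l^3/\nu$. The magnitudes $|z_l|$ are nondecreasing, and so are at least 2. At $h_z=z\sqrt d\,\mathbf e_0$, the derivative of $\mathcal N$ is
$$D_z=(z^2+\nu)^{-1/2}\operatorname{diag}\Big(\frac\nu{z^2+\nu},1,\dots,1\Big),$$
which is invertible because $\nu>0$. As $\rho\downarrow0$,
$$\rho^{-1}\mathcal N(h_z+\rho x)D_z^{-1}=\frac{z^2+\nu}{\rho\nu}\,h_z+x+o(1),\tag{11}$$
with convergence in $C^1$ on bounded sets.

Represent a row entering block $l$ as $h_{z_l}+\rho x$, and embed token $v$ as $h_{z_1}+\rho\mathbf e_v$. Premultiply the query, key and value matrices by $\rho^{-1}D_{z_l}^{-1}$, and multiply the attention output matrix by $\rho$.

Queries and keys ignore $\mathbf e_0$, so they do not see the constant in (11). Attention averages preserve that constant, and $\mathbf e_0\sum_hO_h=-\mathbf e_0$. The base point therefore becomes
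$$h_{z_l}-\frac{z_l^2+\nu}{\nu}h_{z_l}=h_{z_{l+1}}.$$
The gate, up and readout matrices also ignore $\mathbf e_0$. Premultiply each by $\rho^{-1}D_z^{-1}$ at its base point, and multiply the down-projections and their budgets by $\rho$.

In the $x$ coordinates, each sublayer now converges in $C^1$ to its unnormalized version, uniformly on bounded streams and over the compact parameter set. The same holds for hidden units and logits. The scale $\rho$ is common to all depths, so the change of coordinates does not affect Jacobian norms. It also cancels in $\bar L_{\rm out}R_j$. Hidden radii converge to the numbers $|z_l|\ge2$. All assertions follow for sufficiently small $\rho$. □

## C PROOF OF THEOREM 4.1

### C.1 Lower bound

Put $q=\log_2T$ and assume $q\ge4096$. Take $p=\lfloor q/4\rfloor$, $N=pJ$ and $r=\lceil4\log_2J/\log_2q\rceil$. Then $J^{1/r}\le q^{1/4}$ and $r\le2\sqrt q$, so (3) holds. Also $N\le q2^{\sqrt q}\le T$.

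Lemma 3.1 gives $2^N$ outputs at mutual distance at least $\Delta$. Taking $\epsilon=\Delta/3$ yields
$$\mathcal E(J,T)\ge\frac{\log2}{18}\,1024^{-r}J^3p .$$
Since $1024^r\le1024\,J^{40/\log_2q}$, the lower bound follows.

### C.2 Window metrics

Fix a family of programs. Stage $j$ consists of the rounds after reward round $j-1$, up to and including reward round $j$. Rounds after the last reward are nonexpansive and may be ignored.

An interval $I$ of stages acts in each program by a max-plus matrix:
$$\xi_t\leftarrow\max_{t'}(\xi_{t'}+x_{tt'}).$$
The positions of its $-\infty$ entries do not depend on the parameters. Collect the finite entries from all programs in a vector $x_I(a)$, of dimension at most $T^3$. Define the pseudometric
$$d_I(a,a')=\|x_I(a)-x_I(a')\|_\infty .$$
If $I$ is the concatenation of $I_1,\dots,I_n$, max-plus multiplication gives
$$d_I\le\sum_ld_{I_l}.\tag{12}$$
Empty intervals are allowed and have $d_I=0$.

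Let $\mathcal N(I,\epsilon)$ be the covering number with admissible centers, and put $\mathcal E(I)=\sup_\epsilon\epsilon^2\log\mathcal N(I,\epsilon)$. By (1), a single stage has $\mathcal E(I)\le A_0:=C\log T$. By (12),
$$\mathcal E(I)\le n^3\max_l\mathcal E(I_l).\tag{13}$$

**Lemma C.1** (Strict saving). *Let $k=\lceil2^{25}\log(2T^3)\rceil$, $r_0=2^{18}$ and $n=k^{r_0}$. If $I$ is a concatenation of $n$ intervals with $\mathcal E(I_l)\le A$, then $\mathcal E(I)\le n^3A/2$.*

*Proof.* Write $\epsilon=nt$ and $h=A/t^2$. We must show that $\log\mathcal N(I,\epsilon)\le nh/2$. If $h<\log2$, each piece has a one-point cover at accuracy $t$, and (12) finishes the proof. Assume $h\ge\log2$.

Let $a$ be uniform on a maximal set $\mathcal P$ with pairwise $d_I$-distances greater than $\epsilon$. This set is an $\epsilon$-cover. Round piece $l$ of $a$ to a point $Z_l$ of an optimal $t/16$-cover. Round $Z_l$ to a point $Y_l$ of an optimal $4t$-cover. Writing $\mathsf H$ and $\mathsf I$ for Shannon entropy and mutual information,
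$$\mathsf H(Z_l)\le256h,\qquad \mathsf H(Y)\le nh/16 .$$

*Choosing a scale.* Arrange the pieces as the leaves of a $k$-ary tree of height $r_0$. For a node $U$ with children $U_1,\dots,U_k$, define
$$\mathrm{TC}(U)=\sum_i\mathsf H(Z_{U_i}\mid Y)-\mathsf H(Z_U\mid Y)\ge0 .$$
The sum over all internal nodes telescopes to at most $256nh$. Hence some level satisfies
$$\sum_U\mathrm{TC}(U)\le256nh/r_0.\tag{14}$$

*Choosing groups.* Fix a node $U$ on that level, containing $|U|$ pieces. Color its children independently and uniformly with 64 colors. Let $y_\alpha(Z_U)$ be the value of $x_U$ after replacing $Z$ by $Y$ on the children of color $\alpha$.

For fixed $Z_U$, changing one color changes $y_\alpha$ by at most $4t|U|/k$, by (12). The mean $\bar y(Z_U)$ over colorings does not depend on $\alpha$. On average $k/64$ children are replaced, so
$$\|\bar y(Z_U)-x_U(Z_U)\|_\infty\le t|U|/16.\tag{15}$$
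By the bounded-differences inequality, each coordinate of $y_\alpha-\bar y$ is sub-Gaussian with variance proxy $4t^2|U|^2/k$. The expected maximum norm is therefore at most
$$t|U|\sqrt{8\log(2T^3)/k}\le2^{-11}t|U|.$$
Averaging over $Z_U$, we can fix a deterministic coloring with
$$\sum_\alpha\mathbb E\|y_\alpha(Z_U)-\bar y(Z_U)\|_\infty\le t|U|/32.\tag{16}$$

*Resampling.* Let $G_\alpha$ be the part of $Z_U$ of color $\alpha$. For $\alpha=1,\dots,64$ in turn, resample this group from its conditional law given $Y$ and the current values of the other groups in $U$. Call the result $Z'_U$.

Each step preserves the joint law with $Y$, and step $\alpha$ leaves $y_\alpha$ unchanged. That step therefore moves $\bar y$, in expectation, by at most twice the $\alpha$th term of (16). Using (15) at both ends gives
$$\mathbb E\,d_U(Z_U,Z_U')\le3t|U|/16.\tag{17}$$
The chain rule and preservation of the law give
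$$\mathsf H(Z'_U\mid Z_U,Y)=\sum_\alpha\mathsf H(G_\alpha\mid G_{-\alpha},Y).$$
Subadditivity of entropy, used twice, then shows that
$$\mathsf I(Z_U;Z'_U\mid Y)\le\sum_\alpha\mathsf I(G_\alpha;G_{-\alpha}\mid Y)\le64\,\mathrm{TC}(U).$$

*Counting.* Resample all nodes on the chosen level, independently given $Z$. By data processing, subadditivity and (14),
$$\mathsf I(a;Z')\le\mathsf H(Y)+\sum_U\mathsf I(Z_U;Z'_U\mid Y)\le nh/8 .$$
By (12) and (17),
$$\mathbb E\,d_I(a,Z')\le nt/16+3nt/16=\epsilon/4.$$
Markov's inequality shows that the point of $\mathcal P$ nearest to $Z'$ is $a$ with probability at least $1/2$. Fano's inequality now gives
$$\tfrac12\log|\mathcal P|-\log2\le nh/8 .$$
Since $nh\ge8\log2$, we conclude that $\log|\mathcal P|\le nh/2$. □

### C.3 Iteration

By induction with Lemma C.1, every interval of length at most $n^s$ has $\mathcal E(I)\le2^{-s}n^{3s}A_0$. Choose $s$ with $n^s\le J<n^{s+1}$, and split $[J]$ into at most $2J/n^s$ such intervals. By (13),
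$$\mathcal E([J])\le8J^32^{-s}A_0\le16A_0\,J^{3-\log2/\log n}.$$
The final register values are 1-Lipschitz in $d_{[J]}$, and $\log n\le C\log\log T$. This proves the upper bound. □
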